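# The Price of Mechanism-Agnostic Differentially Private Top-k Selection on a Restricted Domain

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A restricted domain mechanism privately selects $k$ elements after reading only the highest $\bar k$ scores and the cutoff below them. Carvalho and Wang proposed a framework for converting *any* private top-$k$ mechanism to this setting, using one blackbox call and a score margin independent of $\bar k$. We determine what such a conversion must cost.

We consider frameworks that make at most $q$ adaptive calls, on subsets of the top-$\bar k$, to an arbitrary blackbox that is private on each fixed domain. A framework has *margin* $G$ if it reproduces the blackbox's answer with constant probability whenever elements at least $G$ above the cutoff settle that answer. Let $L=\ln(1/\delta)$ and $T=\min\{L,k\ln\bar k\}$. We prove that the optimal margin under $(\varepsilon,\delta)$-differential privacy is

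$$\Theta\left(\frac1\varepsilon\left(L+T\sqrt{\frac{\bar k}{T+\ln q}}\right)\right).$$

This holds for $\bar k\ge\max\{4k,16\}$, more than $2\bar k$ elements, $1/\bar k\le\varepsilon\le1$, $\delta\le\varepsilon^2$ and $T\ge10$, when the blackbox uses at most a small constant fraction of the privacy budget. A margin independent of $\bar k$ therefore needs $2^{\Omega(\bar k)}$ calls. The privacy theorem of the original framework fails in its stated generality, and no repair with subexponentially many calls keeps both its generality and its margin.

## KEYWORDS

Differential privacy, top-k, restricted domain, blackbox reductions, lower bounds

## 1 INTRODUCTION

Many selection systems work in two stages. A database retrieves the $\bar k$ most popular elements, and a second component chooses $k$ of them. That component may use more than popularity. For example, it may add public relevance or diversity bonuses computed from the candidate list. Even if it satisfies Differential Privacy (DP) for every fixed list, the whole system need not, because the list is computed from sensitive data.

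Durfee and Rogers [10] introduced this *restricted domain* setting and solved it for specific mechanisms. Carvalho and Wang [6] set a more ambitious goal: one *mechanism-agnostic* framework for every private second stage. Their framework calls the given mechanism once on the top-$\bar k$. It then checks that the selected elements are about $\log(k/\delta)/\varepsilon$ above the cutoff. Since this margin does not involve $\bar k$, they recommend a large $\bar k$.

In this work we ask for the best margin that any mechanism-agnostic framework can have. The difficulty is that a candidate can affect the outcome without being selected. One user can change many candidates near the cutoff, and the blackbox can reveal that change through its choice among elements far above the cutoff. A framework could try to detect this influence by calling the blackbox on many domains. We show that $q$ calls reduce the margin by a factor of only about $\sqrt{1+(\ln q)/T}$.

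Under the parameter assumptions (1) below, our contributions are:

- **Lower bound** (Section 4): Every $q$-call framework needs margin $\Omega\big((L+T\sqrt{\bar k/(T+\ln q)})/\varepsilon\big)$. This holds for adaptive calls, unlimited computation, and monotone, pure-DP blackboxes.
- **Matching framework** (Section 5): We construct a $q$-call framework that is $(\varepsilon,\delta)$-DP for every $(\varepsilon/8,\delta/200)$-DP blackbox.
- **Utility analysis** (Section 6): Its margin matches the lower bound up to an absolute constant for every $q$. We also give a four-element counterexample to the privacy theorem of [6].
- **Applications** (Section 7): We give a one-call framework with the privacy guarantee sought in [6]. On sufficiently large domains, we extend the lower bound to blackboxes that ignore labels but read user records.

Our lower bounds do not apply to a framework designed only for mechanisms that both treat labels symmetrically and read nothing but scores. In particular, we do not dispute the privacy of the plain Gumbel instantiation in [6].

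## 2 RELATED WORK

The closest work is [6]. Other solutions for restricted or unknown domains [5, 10, 20] design particular mechanisms. The known selection lower bounds [1, 17] concern the scores of the selected elements. They grow logarithmically with the number of candidates, whereas our bound grows as $\sqrt{\bar k}$ even for $k=1$.

Query lower bounds for privacy wrappers were proved by Linder et al. [13], Steinke and Steinke [15], and Brown et al. [3]. There the blackbox is a non-private function, and the difficulty comes from its sensitivity to records. Talwar [18] proves lower bounds for repeating a private algorithm to boost its success probability. Our blackbox is already private, and the difficulty comes from the choice of its domain.

Our lower bound adapts fingerprinting codes [19], which were brought to privacy by Bun, Ullman and Vadhan [4]. Combining them with group privacy is due to Steinke and Ullman [16]. Here the code traces the *calls* of the framework, and the tracing test sits inside the blackbox. A similar square-root barrier is known for $\ell_\infty$ randomized smoothing [2].

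Our construction needs a private domain that always contains the high-scoring elements. Query release with bounded error [7, 8, 12] gives guarantees of this type, and we claim no novelty for the rate in Lemma 2. We prove it directly because we need sparse inputs and large privacy parameters. Paying for conditioning with a smaller $\delta$, and randomizing the number of repetitions, are ideas from private selection [7, 14]. Our final test is a form of propose-test-release [11].

## 3 PRELIMINARIES

Each user in a dataset $D$ holds a subset of $[d]$, and the score $f(i,D)$ is the number of users holding $i$. Neighboring datasets differ by adding or removing one user. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$ for all neighbors and all sets $O$. We use basic adaptive composition and group privacy [9]. For datasets at distance at most $j$, the latter gives

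$$\Pr[\mathcal A(D')\in O]\le e^{j\varepsilon}\big(\Pr[\mathcal A(D)\in O]+\delta/\varepsilon\big).$$

Let $\mathcal I_D$ be the top-$\bar k$ elements, with ties broken in a fixed way, and let $f_{\bar k+1}(D)$ be the $(\bar k+1)$th largest score. The *gap* of $i$ is $g(i,D)=f(i,D)-f_{\bar k+1}(D)$. Adding a user raises each term by 0 or 1, so gaps change by at most 1. Every element with positive gap lies in $\mathcal I_D$. An *outcome* is an ordered list of $k$ distinct elements.

**Definition 3.1** (Blackbox). *A blackbox $\mathcal M(D,I)$ returns an outcome with elements in $I\subseteq[d]$, or $\perp$ if $|I|<k$. It is $(\varepsilon_M,\delta_M)$-DP if $\mathcal M(\cdot,I)$ is $(\varepsilon_M,\delta_M)$-DP for every fixed $I$. It is monotone if, for every fixed $I$, raising one score never lowers that element's probability of being selected.*

Privacy on every fixed domain is the hypothesis used in [6, Lemma 1]. No relation between different domains is assumed.

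**Definition 3.2** (Framework). *A $q$-call framework $\mathcal F$, with $q\ge1$, receives $\mathcal I_D$, the scores of these elements, and $f_{\bar k+1}(D)$. It makes at most $q$ adaptive calls $\mathcal M(D,I)$ with $I\subseteq\mathcal I_D$, each with fresh randomness. Its output $\mathcal F^{\mathcal M}(D)$ is a list over $\mathcal I_D\cup\{\perp\}$.*

A framework that ignores its blackbox has not converted it, so some faithfulness must be required. We require it only when restricting the domain makes no difference to the blackbox.

**Definition 3.3** (Margin). *A set $Y$ settles $(\mathcal M,D)$ on the outcome $o$ if $\Pr[\mathcal M(D,I)=o]\ge0.9$ for every $I$ with $Y\subseteq I\subseteq[d]$. A framework has margin $G$, a positive integer, if $\Pr[\mathcal F^{\mathcal M}(D)=o]\ge1/3$ whenever $(\mathcal M,D)$ is settled on $o$ by a set whose elements all have gap at least $G$.*

Taking $I=[d]$ shows that $o$ is the full domain answer. Taking $I=Y$ shows that the elements of $o$ lie in $Y$.

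Throughout, $L=\ln(1/\delta)$ and $T=\min\{L,k\ln\bar k\}$. Theorems 1–5 assume

$$\bar k\ge\max\{4k,16\},\quad d\ge2\bar k+1,\quad 1/\bar k\le\varepsilon\le1,\quad 0<\delta\le\varepsilon^2,\quad T\ge10.\tag{1}$$

In particular, $\delta/\varepsilon\le e^{-L/2}$. Note that $T=L$ whenever $\bar k^k\ge1/\delta$.

## 4 THEORETICAL RESULTS

Here we state the lower bound and then prove it. A framework attaining it is given in Section 5.

### 4.1 Main Theorem

**Theorem 1** (Lower Bound). *Assume (1) and let $\varepsilon_M>0$. If a $q$-call framework is $(\varepsilon,\delta)$-DP and has margin $G$ for every monotone $(\varepsilon_M,0)$-DP blackbox, then*

$$G\ge\max\left\{\frac{L}{4\varepsilon},\ \frac{T}{512\,\varepsilon}\sqrt{\frac{\bar k}{T+\ln q}}\right\}.$$

*If $k\ge2(T+\ln q)$, this remains true when Definition 3.3 is imposed only for outcomes $o$ that are true top-$k$ lists, with $Y$ the set of elements of $o$.*

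The last statement asks very little of the framework. It only has to agree with a blackbox that returns the same correct list on every domain containing that list.

For the proof, we move many scores up or down according to hidden random signs. After the move, any domain containing half of the elements that reached the highest score is correlated with the signs. Before the move, the framework cannot find a correlated domain. A blackbox that tests for this correlation gives different answers on the two datasets, while appearing consistent on each.

### 4.2 Proof of Theorem 1

Let $\mathcal M_0$ add independent Gumbel noise of scale $2k/\varepsilon_M$ to the scores in its domain and return the noisy top-$k$ in order. It is monotone and $(\varepsilon_M,0)$-DP [10]. For an outcome $o$, let $\mathcal M_o$ do the same after adding the offset $(k+1-j)\Gamma$ to the $j$th element of $o$. Fixed offsets preserve both properties. We take $\Gamma$ so large that, on each of the finitely many datasets used below, $\mathcal M_o$ returns $o$ with probability at least $0.95$ on every domain containing $o$.

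Set

$$\ell=T+\ln q,\quad m=\lceil\bar k/2\rceil,\quad N=\Big\lfloor\sqrt{m/(512\ell)}\Big\rfloor,\quad t=\Big\lfloor\frac T{8\varepsilon}\Big\rfloor,\quad r=\lceil2\ell\rceil.$$

The following construction and Lemma 1 assume $N\ge1$.

**The datasets.** Take a set $P$ of $\lfloor\bar k/2\rfloor$ elements with score $2Nt$, another $\bar k+1$ elements with score 1, and a further set $C$ of $m$ elements. All remaining scores are 0. For each $i\in C$, independently draw $U_i$ uniformly from $\{1,3,\dots,2N-1\}$ and $v_i$ uniformly from $\{-1,1\}$. Put

$$f(i,D)=tU_i,\qquad f(i,D')=t(U_i+v_i).$$

To realize these scores, start with a dataset having their coordinatewise minimum. Obtain $D$ by adding $t$ users who hold $\{i:v_i=-1\}$. Obtain $D'$ by instead adding $t$ users who hold $\{i:v_i=1\}$. The two datasets are at distance at most $2t$, and both have cutoff $f_{\bar k+1}=1$.

Let $C^+$ and $C^-$ be the elements of $C$ with scores $2Nt$ and $0$ in $D'$, respectively. Then:

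(a) The signs $v$ are independent of the scores of $D$.

(b) Given the scores of $D'$, we have $v_i=1$ on $C^+$, and the signs on $C\setminus(C^+\cup C^-)$ are independent and uniform. Indeed, each intermediate score arises from exactly two equally likely pairs $(U_i,v_i)$, one of each sign.

(c) $C^-$ is disjoint from $\mathcal I_{D'}$.

Let $E$ be the event $|C^+|\ge m/(4N)$. Since $|C^+|$ is binomial with mean $m/(2N)$, the Chernoff bound gives $\Pr[\bar E]\le e^{-m/(16N)}\le e^{-\ell}$.

On $E$ we have $|C^+|\ge128\ell\ge r$, and we draw a uniformly random list $S$ of $r$ distinct elements of $C^+$. If $k\ge r$, let $o$ be $S$ followed by $k-r$ fixed elements of $P$. Otherwise, let $o$ be an independent uniform outcome from $P$. Let $Y$ consist of the elements of $S$ and $o$.

In the first case $o$ has at least $r!\ge e^T$ equally likely values. In the second it has at least $(\bar k/4)^k\ge\bar k^{k/2}\ge e^{T/2}$. Therefore:

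(d) Given any $(U,v)$ in $E$, the outcome $o$ takes each value with probability at most $e^{-T/2}$.

**The blackboxes.** Write $Z(I)=\sum_{i\in I\cap C}v_i$. On $E$, define two blackboxes:

- $\mathcal X$ runs $\mathcal M_o$ if $Y\subseteq I$, and runs $\mathcal M_0$ otherwise.
- $\mathcal X^*$ runs $\mathcal M_o$ if $Y\subseteq I$ and, in addition, $|I\cap C^+|<|C^+|/2$ or $Z(I)\ge m/(16N)$. It runs $\mathcal M_0$ otherwise.

Once $(U,v,S,o)$ is fixed, the choice between $\mathcal M_o$ and $\mathcal M_0$ depends only on $I$. Both blackboxes are therefore monotone and $(\varepsilon_M,0)$-DP.

**Lemma 1.** *For every $q$-call framework:*

*(i) the probability that $E$ holds and $\mathcal F^{\mathcal M_0}(D)$ calls a domain where $\mathcal X^*$ and $\mathcal M_0$ differ is at most $2e^{-T}$;*

*(ii) the probability that $E$ holds and $\mathcal F^{\mathcal X}(D')$ calls a domain where $\mathcal X^*$ and $\mathcal X$ differ is at most $e^{-T}$.*

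*Proof.* By Hoeffding's inequality, a sum of at most $m$ independent uniform signs is at least $m/(16N)$ with probability at most $e^{-m/(512N^2)}\le e^{-\ell}$. The same holds for its negative.

(i) The run is determined by $U$ and the coins of the framework and the blackbox. Fix these, and consider one called domain $I$. By (a), $Z(I)\ge m/(16N)$ has probability at most $e^{-\ell}$. Now also fix $v$ so that $E$ holds. If $I$ contains less than half of $C^+$, then $S\subseteq I$ has probability at most $2^{-r}\le e^{-\ell}$. The blackboxes can differ on $I$ only in these two cases. A union bound gives $2qe^{-\ell}=2e^{-T}$.

(ii) The run is determined by the scores of $D'$, the lists $S$ and $o$, and the coins. Fix these so that $E$ holds. Property (b) remains valid, since $E$, $S$ and $o$ depend on $(U,v)$ only through $C^+$. If the blackboxes differ on a called domain $I$, then $|I\cap C^+|\ge m/(8N)$ and $Z(I)<m/(16N)$. By (c), $I$ avoids $C^-$. So the uniform signs in $I$ sum to less than $-m/(16N)$, which has probability at most $e^{-\ell}$. A union bound over the calls completes the proof. □

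We now use Lemma 1 to prove the theorem.

*Proof of Theorem 1.* For the first term, take $\bar k+1$ elements of score 1, and add $G+1$ users holding the elements of a disjoint outcome $o$. With blackbox $\mathcal M_o$, the framework returns $o$ with probability at least $1/3$. Without those users, $o$ is outside the restricted domain and is never returned. Group privacy gives $1/3\le e^{\varepsilon(G+1)-L/2}$. Hence $\varepsilon G\ge L/2-\ln3-1\ge L/4$.

If $N=0$, then $\bar k<1024\ell$, and the second term is smaller than the first. If $N\ge1$, then $N\ge\sqrt{\bar k/\ell}/64$ and $t\ge T/(16\varepsilon)$. It thus suffices to show $G\ge2Nt$.

Suppose $G\le2Nt-1$. On $E$, the set $Y$ settles $(\mathcal X,D')$ on $o$, and its elements have gap $2Nt-1$. So $\mathcal F^{\mathcal X}(D')=o$ with probability at least $1/3$. Runs with shared coins agree until they call a domain where their blackboxes differ. Lemma 1 and (d) therefore give

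$$\Pr[E,\ \mathcal F^{\mathcal X^*}(D')=o]\ge\tfrac13-2e^{-T},\qquad\Pr[E,\ \mathcal F^{\mathcal X^*}(D)=o]\le e^{-T/2}+2e^{-T}.\tag{2}$$

Apply group privacy to $\mathcal F^{\mathcal X^*}$ for each fixed $(U,v,S,o)$, and average. Since $2t\varepsilon\le T/4$, we obtain

$$\tfrac13-2e^{-T}\le e^{T/4}\big(2e^{-T/2}+2e^{-T}\big).\tag{3}$$

For $T\ge10$, the left side exceeds $0.33$ and the right side is below $0.17$, a contradiction.

Finally, if $k\ge2\ell$, then $k\ge r$. In both uses of the margin, $o$ is then a true top-$k$ list and the settling set consists of its elements. □

The same proof applies if the framework may also call the blackbox on score vectors of its own choosing, or add dummy elements from outside $[d]$. Neither changes what determines the runs in Lemma 1.

## 5 MATCHING CONSTRUCTION

We now give a framework that is private for every blackbox with a suitable budget, monotone or not.

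### 5.1 Constructive Framework

With few calls, we choose the domain privately and run the blackbox on it. With many calls, we draw many domains with a much weaker privacy guarantee, keep them hidden, and propose an outcome only to the extent that all of them support it. Both cases use the following sampler, where $z_+=\max\{z,0\}$.

**Algorithm 1.** $\mathrm{Domain}(D,a,s)$, for $s\ge1$ and $0<a\le s$.

1. Set $n=\max\{2\bar k,s\}$, $G_0=1000\sqrt{ns}/a$ and $x_i=\min\{1,g(i,D)_+/G_0\}$.
2. Set $\phi_0=\frac12\sqrt{s/n}$. Let $\phi$ equal $\phi_0$ on $[0,\frac13]$, equal $\frac\pi2-\phi_0$ on $[\frac23,1]$, and be linear in between.
3. Let $\mu_x$ be the product distribution on $y\in\{0,1\}^{\mathcal I_D}$ with $\Pr[y_i=1]=\sin^2\phi(x_i)$.
4. Let $w_x(y)=0$ if $\|x-y\|_\infty=1$, and $w_x(y)=\exp\big(-16s(\|x-y\|_\infty-\frac23)_+\big)$ otherwise.
5. Draw $y$ with probability proportional to $\mu_x(y)w_x(y)$, and return $\{i:y_i=1\}$.

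Let $A=\bar k!/(\bar k-k)!$ be the number of outcomes in a restricted domain, and set

$$\gamma=\frac{\max\{\delta,\varepsilon/A\}}{200},\qquad\tau=\ln\frac1\gamma,\qquad u=\frac{\ln q}{21}.$$

Write $g(o,D)$ for the smallest gap in $o$. Let $\psi(z)=0$ for $z\le0$, and $\psi(z)=\min\{1,\frac\delta2e^{\varepsilon(z-1)/2}\}$ for $z>0$.

**Algorithm 2.** The $q$-call framework.

*STEP 1: Propose an outcome.*

1. If $u<\tau$, draw $J$ from $\mathrm{Domain}(D,\varepsilon/4,\tau)$, propose $\mathcal M(D,J)$, and go to STEP 2.
2. Set $R=\lceil4\tau/\varepsilon\rceil$, $a=u/R$, $b_j=\lceil\gamma^{-4}e^{4aj}\rceil$ and $B=\lceil b_R/\gamma^2\rceil$.
3. Draw $j\in\{0,\dots,R\}$ with probability $p_j$ proportional to $e^{\varepsilon j/4}$.
4. Draw $J_1,\dots,J_{b_j}$ independently from $\mathrm{Domain}(D,a,10u)$.
5. Call $\mathcal M(D,J_i)$ exactly $B$ times for each $i$. Let $\hat\pi_i$ be the empirical distribution of the answers.
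6. Propose each outcome $o$ with probability $\min_i\hat\pi_i(o)^2$, and $\perp$ with the remaining probability.

*STEP 2: Release it.*

7. With probability $0.45$, keep the proposal. With probability $0.05$, replace it by a uniform outcome from $\mathcal I_D$. Otherwise, replace it by $\perp$.
8. If the result is an outcome $o$, return it with probability $\psi(g(o,D))$. In all other cases, return $\perp$.

**Theorem 2** (Constructive Framework). *Assume (1). Algorithm 2 makes at most $q$ calls. It is $(\varepsilon,\delta)$-DP for every $(\varepsilon_M,\delta_M)$-DP blackbox with $\varepsilon_M\le\varepsilon/8$ and $\delta_M\le\delta/200$.*

### 5.2 Proof of Theorem 2

We analyze the sampler first, then STEP 1, and finally the whole algorithm.

**Lemma 2.** *$\mathrm{Domain}(D,a,s)$ is $(a,e^{-s})$-DP. Its output always contains every element with gap at least $G_0$.*

*Proof.* If $x_i\in\{0,1\}$, positive weight forces $y_i=x_i$. This proves the second claim. It also shows that adding coordinates with $x_i=0$ leaves the output distribution unchanged. For neighbors $D,D'$, we may therefore use the common coordinates $\mathcal I_D\cup\mathcal I_{D'}$. There are at most $n$ of them, and $\|x-x'\|_\infty\le1/G_0$.

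*The product distributions.* The function $\phi$ is 5-Lipschitz, so corresponding angles differ by at most $\eta=a/(200\sqrt{ns})$. Their sines and cosines are at least $\sin\phi_0\ge0.45\sqrt{s/n}$, and $\eta/\sin\phi_0\le a/(90s)$.

Let $\Lambda_i$ be the log-likelihood ratio of coordinate $i$ under $\mu_x$ against $\mu_{x'}$. We use $|\ln(1+z)|\le2|z|$ for $|z|\le1/2$. It gives $|\Lambda_i|\le4\eta/\sin\phi(x_i)$ when $y_i=1$, and $|\Lambda_i|\le4\eta/\cos\phi(x_i)$ when $y_i=0$. With $\theta=20s/a\ge1$ and expectations under $\mu_x$, it follows that

$$\theta|\Lambda_i|\le1,\qquad\mathbb E\Lambda_i^2\le32\eta^2.$$

Now use $e^z\le1+z+z^2$ for $|z|\le1$. Since $\mathbb Ee^{-\Lambda_i}=1$, we get $\mathbb E\Lambda_i\le\mathbb E\Lambda_i^2$, and then $\mathbb Ee^{\theta\Lambda_i}\le e^{64\theta^2\eta^2}$. Markov's inequality gives

$$\Pr\Big[\sum_i\Lambda_i>a/4\Big]\le e^{-5s+64n\theta^2\eta^2}=e^{-5s+0.64s}\le e^{-4s}.$$

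*The weights.* If $w_{x'}(y)>0$, then $w_x(y)\le e^{16s/G_0}w_{x'}(y)\le e^{a/4}w_{x'}(y)$. Otherwise $\|x-y\|_\infty\ge1-1/G_0\ge11/12$, so $w_x(y)\le e^{-4s}$. Writing $\nu_x=\mu_xw_x$, we obtain for every set $O$

$$\nu_x(O)\le e^{a/2}\nu_{x'}(O)+2e^{-4s}.\tag{4}$$

The same holds with $x$ and $x'$ exchanged.

*Normalization.* Under $\mu_x$, each event $|x_i-y_i|>2/3$ has probability at most $\sin^2\phi_0\le s/(4n)$. The total mass of $\nu_x$ is thus $|\nu_x|\ge(1-s/(4n))^n\ge e^{-s/2}$. Let $\lambda_x=\nu_x/|\nu_x|$. Applying (4) to $O$, and its reverse to the whole space, gives

$$\nu_x(O)\le e^a|\nu_x|\lambda_{x'}(O)+2e^{-4s}(1+e^{a/2}).$$

Dividing by $|\nu_x|$ leaves an additive term of at most $4e^{-3s}\le e^{-s}$. □

Let $K_D(o)$ be the probability that STEP 1 proposes $o$.

**Lemma 3.** *Under the assumptions of Theorem 2, for all neighbors and every set $O$ of outcomes (so $\perp\notin O$),*

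$$K_D(O)\le e^{\varepsilon/2}K_{D'}(O)+11\gamma.$$

*Proof.* Note that $\delta_M\le\gamma\le\varepsilon/200$. If $u<\tau$, the claim follows from Lemma 2 and composition. Assume $u\ge\tau$. Then $b_R\le e^{9u}$ and $a\ge\varepsilon/5\ge40\gamma$, so $1-e^{-a}\ge\gamma$.

*Coupling the domains.* Let $\lambda$ and $\lambda'$ be the distributions of one domain on $D$ and $D'$, and fix $j<R$. We couple $b_{j+1}$ independent samples from $\lambda$ with $b_j$ independent samples from $\lambda'$. The goal is that the first collection contains the second, except with probability $2\gamma$.

By Lemma 2, the measure $\lambda''=\min\{\lambda',e^a\lambda\}$ has mass at least $1-e^{-10u}\ge e^{-a}$. Draw an infinite independent sequence from $\lambda$, and accept each sample $J$ with probability $\lambda''(J)/(e^a\lambda(J))$. The acceptance rate is at least $e^{-2a}$. The accepted samples are independent, with a distribution within total variation $e^{-10u}$ of $\lambda'$. So the first $b_j$ of them can be coupled with exact samples from $\lambda'$, failing with probability at most $b_je^{-10u}\le\gamma$.

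The number accepted among the first $b_{j+1}$ draws is binomial. Its mean $\kappa$ satisfies

$$\kappa\ge e^{2a}\gamma^{-4}e^{4aj}\ge e^ab_j.$$

By Chebyshev's inequality, this number is below $b_j$ with probability at most $1/(\kappa(1-e^{-a})^2)\le\gamma^2$. This gives the required coupling.

*Exact probabilities.* Put $\pi_D(J,o)=\Pr[\mathcal M(D,J)=o]$ and

$$W_{D,j}(O)=\mathbb E\sum_{o\in O}\min_{i\le b_j}\pi_D(J_i,o)^2,\qquad W_D=\sum_jp_jW_{D,j}.$$

In the coupling, let $\alpha_o$ be the minimum of $\pi_D(\cdot,o)$ over the first collection. Let $\beta_o$ be the minimum of $\pi_{D'}(\cdot,o)$ over the second. We always have $\sum_o\alpha_o\le1$.

When the coupling succeeds, privacy on the domain attaining $\beta_o$ gives $\alpha_o\le e^{\varepsilon_M}\beta_o+\delta_M$. This implies $\alpha_o^2\le e^{2\varepsilon_M}\beta_o^2+2\delta_M\alpha_o$: the claim is immediate if $\alpha_o\le e^{\varepsilon_M}\beta_o$, and otherwise follows by factoring the difference of squares. Summing over $O$ and including the failure probability,

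$$W_{D,j+1}(O)\le e^{\varepsilon/4}W_{D',j}(O)+4\gamma.$$

Since $p_{j+1}=e^{\varepsilon/4}p_j$ and $p_0\le e^{-\varepsilon R/4}\le\gamma$,

$$W_D(O)\le e^{\varepsilon/2}W_{D'}(O)+5\gamma.\tag{5}$$

*Estimation error.* Let $\xi=\max_i\|\hat\pi_i-\pi_D(J_i,\cdot)\|_\infty$. Each empirical distribution has expected squared $\ell_2$ error at most $1/B$. Hence $\mathbb E\xi\le\sqrt{b_R/B}\le\gamma$.

For each outcome, the empirical and exact minima differ by at most $\xi$. Each family of minima sums to at most 1, so their squares differ by at most $2\xi$ in total. Thus $|K_D(O)-W_D(O)|\le2\gamma$, and likewise for $D'$. With (5), the additive term is at most $(7+2e^{1/2})\gamma\le11\gamma$. □

*Proof of Theorem 2.* The number of calls is either 1 or at most $b_RB\le e^{9u}e^{12u}=q$.

For an outcome in $\mathcal I_D$, let $Q_D(o)=0.45K_D(o)+0.05/A$. It is returned with probability $F_D(o)=\psi(g(o,D))Q_D(o)$. Outcomes with $g(o,D)\le1$ have total probability at most $\delta/4$.

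If $g(o,D)>1$, then $o$ lies in both restricted domains, and $\psi(g(o,D))\le e^{\varepsilon/2}\psi(g(o,D'))$. Therefore $F_D(o)\le e^\varepsilon F_{D'}(o)+c_o$, where

$$c_o=\big(Q_D(o)-e^{\varepsilon/2}Q_{D'}(o)\big)_+\le\Big(0.45\big(K_D(o)-e^{\varepsilon/2}K_{D'}(o)\big)-\frac{\varepsilon}{40A}\Big)_+.$$

If $\gamma=\delta/200$, Lemma 3 gives $\sum_oc_o\le5\gamma=\delta/40$. If $\gamma=\varepsilon/(200A)$, Lemma 3 applied to single outcomes gives $c_o=0$. In both cases, every set $O$ of outcomes satisfies

$$F_D(O)\le e^\varepsilon F_{D'}(O)+\delta/2.\tag{6}$$

It remains to handle $\perp$. Let $\rho,\rho'\le1/2$ be the probabilities of returning an outcome on $D,D'$. The reverse of (6) gives $\rho\ge e^{-\varepsilon}\rho'-\delta/2$. Using $\rho'\le1-\rho'$,

$$1-\rho\le(2-e^{-\varepsilon})(1-\rho')+\delta/2\le e^\varepsilon(1-\rho')+\delta/2.$$

Adding this to (6) covers the sets that contain $\perp$. □

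## 6 UTILITY ANALYSIS

We now bound the margin of Algorithm 2 and compare it with Theorem 1.

**Theorem 3.** *Under (1), Algorithm 2 has margin $O\big((L+T\sqrt{\bar k/(T+\ln q)})/\varepsilon\big)$, with an absolute constant.*

*Proof.* Let $G=\lceil\max\{G_0,\,1+\frac2\varepsilon\ln\frac2\delta\}\rceil$, with $G_0$ from the sampler used in STEP 1. Suppose that $Y$ settles $(\mathcal M,D)$ on $o$ and has all gaps at least $G$. By Lemma 2, every sampled domain contains $Y$. Using the estimation bound in Lemma 3, $K_D(o)\ge0.81-2\gamma\ge0.8$. Also $\psi(g(o,D))=1$. So $o$ is returned with probability at least $0.36$.

It remains to bound $G_0$. We have $\bar k^{k/2}\le A/\varepsilon\le\bar k^{2k}$, so $T/2\le\tau\le3T$.

If $u<\tau$, then $T+\ln q\le64T$ and $G_0=O((T+\sqrt{\bar kT})/\varepsilon)$, as required. If $u\ge\tau$, then $T+\ln q\le23u$ and $R\le5\tau/\varepsilon$. In this case

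$$G_0=1000R\max\Big\{10,\sqrt{20\bar k/u}\Big\}=O\Big(\frac T\varepsilon\Big(1+\sqrt{\frac{\bar k}{T+\ln q}}\Big)\Big).\qquad\square$$

Theorems 1–3 together give the full tradeoff.

**Theorem 4** (Optimal Margin). *Assume (1), $0<\varepsilon_M\le\varepsilon/8$ and $0\le\delta_M\le\delta/200$. Among $q$-call frameworks that are $(\varepsilon,\delta)$-DP for all $(\varepsilon_M,\delta_M)$-DP blackboxes, the smallest margin valid for all these blackboxes is*

$$\Theta\left(\frac1\varepsilon\left(L+T\sqrt{\frac{\bar k}{T+\ln q}}\right)\right),$$

*with absolute constants, for every $q\ge1$.*

### 6.1 Comparison to Previous Work

The framework of [6] calls $\mathcal M(D,\mathcal I_D)$ and tests the gaps of the selected elements, using an additional budget $(\varepsilon_R,\delta_R)$. The calculation in [6, Theorem 4] gives it margin $O(\log(k/\delta_R)/\varepsilon_R)$ under Definition 3.3. By Theorem 1, it cannot also have the privacy guarantee stated in [6, Theorem 2]. The failure can be seen directly.

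**A four-element example.** Let $k=1$ and $\bar k=3$. Let $D$ and $D'$ have scores $(h,h,1,0)$ and $(h,h,0,1)$ and be at distance 2. Let the blackbox run $\mathcal M_{(1)}$ if element 3 is in its domain, and $\mathcal M_{(2)}$ otherwise. It is monotone and $(\varepsilon_M,0)$-DP on every fixed domain, including the full one.

As $h$ and $\Gamma$ grow, the framework returns element 1 with probability tending to 1 on $D$ and to 0 on $D'$. This rules out $(\varepsilon,\delta)$-DP whenever $(1+e^\varepsilon)\delta<1$.

The problem lies in the use of [6, Lemma 1]. Its argument concerns the total probability of the stable outcomes, but the conclusion is later applied to arbitrary subsets of them. Replacing an unselected candidate can move probability from one stable outcome to another.

### 6.2 Choice of the $\bar k$ Parameter

Suppose $\bar k^k\ge1/\delta$ and $\bar k\ge L$. Theorem 4 then reads as follows.

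| Number of calls | Optimal margin |
|---|---|
| $\ln q\le L$ | $\Theta(\sqrt{\bar kL}/\varepsilon)$ |
| $L\le\ln q\le\bar k$ | $\Theta\big((L/\varepsilon)\sqrt{\bar k/\ln q}\big)$ |
| $\ln q\ge\bar k$ | $\Theta(L/\varepsilon)$ |

One call is within a constant factor of the best possible with $1/\delta$ calls. By Theorem 1, a margin of $cL/\varepsilon$ requires $\ln q\ge\bar k/(512c)^2-L$. Thus a larger $\bar k$ is not free for a mechanism-agnostic framework. It lowers the cutoff, but for fixed $q$ it raises the margin in proportion to $\sqrt{\bar k}$.

## 7 APPLICATIONS

**A one-call conversion with additive budgets.** Let $0<\varepsilon_R\le1$, $0<\delta_R\le1/e$ and $s=\ln(1/\delta_R)$. Draw $J$ from $\mathrm{Domain}(D,\varepsilon_R,s)$ and return $\mathcal M(D,J)$. By Lemma 2 and composition, this is $(\varepsilon_M+\varepsilon_R,\delta_M+\delta_R)$-DP for every $(\varepsilon_M,\delta_M)$-DP blackbox, which is the guarantee sought in [6]. It has margin $O((s+\sqrt{\bar ks})/\varepsilon_R)$ and success probability at least $0.9$.

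**Blackboxes that ignore labels.** Our hard blackboxes treat elements differently according to their labels. Forbidding this does not help if the blackbox can read user records. Call $\mathcal M$ *symmetric* if $\mathcal M(\sigma D,\sigma I)$ is distributed as $\sigma\mathcal M(D,I)$ for every permutation $\sigma$ of $[d]$.

**Theorem 5.** *Assume (1), and let $d$ be sufficiently large in terms of the other parameters. The bound of Theorem 1 remains valid with "symmetric" in place of "monotone".*

*Proof.* Suppose that $G$ is below the bound. Each construction in Section 4.2 then uses a number of users bounded independently of $d$, and only the elements $1,\dots,2\bar k+1$.

Let $\omega=\lfloor\sqrt d\rfloor$. For each $i\le2\bar k+1$, add to both datasets the same $\omega$ users, each holding $i$ and $i-1$ elements held by nobody else. For large $d$, enough such elements exist. These users raise the first $2\bar k+1$ scores by $\omega$. They preserve the gaps of these elements, the restricted domains, and the distance between the datasets.

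We replace each hard blackbox by a symmetric one. For every element $e$ and every $z\le2\bar k+1$, it counts the users who hold $e$ and have exactly $z$ elements. It adds Laplace noise of scale $2(2\bar k+1)/\varepsilon_M$ to these counts, which is $(\varepsilon_M/2,0)$-DP. It then looks at the pairs $(e,z)$ with noisy count at least $\omega/2$.

If these pairs form a bijection between $2\bar k+1$ elements and the names $1,\dots,2\bar k+1$, it runs the original blackbox, using those names to determine the offsets and the tests on $I$. Otherwise it runs $\mathcal M_0$. Either run uses budget $\varepsilon_M/2$. The result is symmetric and $(\varepsilon_M,0)$-DP.

On our datasets, a union bound over the $d(2\bar k+1)$ counts shows that the recovered names are the original labels with probability $1-o(1)$ as $d\to\infty$. The settling probabilities therefore remain above $0.9$, and the argument for the first term is unchanged. Each $q$-call run is within total variation $o(1)$ of the run with the original blackbox. So (2) holds up to $o(1)$, and the contradiction in (3) persists for large $d$. □

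## 8 CONCLUSION

Under assumptions (1), and for blackboxes using a small constant fraction of the budget, we determined the optimal margin of a mechanism-agnostic restricted domain framework for every number of calls, up to absolute constants. Checking the selected elements is not enough, because unselected candidates can also affect the outcome. Hiding their effect requires a margin growing as $\sqrt{\bar k}$ for any fixed number of calls, and removing this dependence requires exponentially many calls. We have not optimized the constants, and our model does not cover frameworks that inspect or subsample user records themselves.
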